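# A short proof of convergence for the successive supersymmetric rank-1 decomposition of real tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang and Qi proved that repeatedly subtracting a best supersymmetric rank-1 approximation from a real supersymmetric tensor expands it into a finite or convergent sum of rank-1 terms. We prove their theorem, for every order and dimension, from Pythagoras' theorem and one average over signs. The average is the classical polarization identity, which we verify in a few lines. No compactness argument or equivalence of norms is used. The same proof gives an explicit linear rate, weaker than the best known one. It also covers inexact steps, provided each does at least as well as every vector in a specified finite grid.

KEY WORDS: supersymmetric tensors; rank-1 approximation; greedy method; polarization identity

## 1. INTRODUCTION

A real tensor of order $m$ is supersymmetric, or simply symmetric, if permuting its $m$ indices leaves its entries unchanged. Decomposing it into supersymmetric rank-1 terms amounts to writing a homogeneous polynomial as a combination of powers of linear forms [1]. A natural way to proceed is to compute a best supersymmetric rank-1 approximation [2], subtract it, and repeat.

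Wang and Qi [3, Theorem 2.1] showed that this greedy method always recovers the tensor in the limit. By Pythagoras' theorem, the coefficients $\lambda_k$ of the subtracted terms tend to zero. The difficulty is to deduce that the residual tensors also tend to zero. In [3] this takes two lemmas. One orders monomials lexicographically to construct a vector at which a non-zero form does not vanish. The other follows that construction, with explicit estimates, along a convergent sequence of tensors.

The simplest earlier proof known to us is due to Qi [4]; see also [5]. It rests on two facts. First, the maximum of the modulus of the associated form on the unit sphere is a norm, which requires showing that it is positive for every non-zero supersymmetric tensor. Second, its ratio to the Frobenius norm has a positive minimum, which is the equivalence of norms in finite dimensions and comes from compactness. The residual therefore contracts at each step. Explicit bounds for the ratio follow from Banach's theorem on symmetric multilinear forms [6, 7] or from integration over the sphere [8]. One can also appeal to the convergence theorems for matching pursuit [9, 10], after showing that the supersymmetric rank-1 tensors span the space.

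Thus these proofs first establish that a tensor is determined by its form, and then need a further argument to pass to the limit. We do both at once by writing each entry of the residual as a fixed finite combination of values of its form. The contributions of this paper are the following.

- We prove the full theorem of Wang and Qi by a single entrywise estimate. It replaces both lemmas of [3], and both facts used in [4]. No outside result is invoked.
- We note that the same estimate gives an explicit linear rate.
- We show that the proof is unchanged if each step only matches or improves on the best vector of an explicit grid with at most $(2n+1)^m$ points, where $n$ is the dimension.

The ingredients are classical, and we claim only the simplification obtained by combining them. The polarization identity goes back at least to Mazur and Orlicz [11]; see [12] for its history and [13] for the version with signs and the associated norm bounds. He, Li and Zhang [14] used that version in approximation algorithms for polynomial optimization. Testing greedy residuals against fixed rank-1 tensors is also a familiar idea; see Le Bris, Lelièvre and Maday [15].

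We close the introduction with our notation. All scalars are real, and $m,n\geqslant 1$ are arbitrary. The space of supersymmetric tensors of order $m$ and dimension $n$ is $\mathscr S_{m,n}$. It carries the entrywise inner product and the corresponding Frobenius norm $\|\cdot\|$. Vectors carry the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis of $R^n$. For $x\in R^n$, the tensor $x^m$ has entries $x_{i_1}\cdots x_{i_m}$, so that $\|x^m\|=\|x\|^m$. Its inner product with $\mathscr A\in\mathscr S_{m,n}$ is written

$$
\mathscr A x^m=\sum_{i_1,\dots,i_m=1}^n \mathscr A_{i_1,\dots,i_m}\,x_{i_1}\cdots x_{i_m}.
$$

## 2. THE GREEDY METHOD AND ITS CONVERGENCE

The method is Algorithm 2.1 of [3] with tolerance $\varepsilon=0$. The iterative step printed there has $\mathscr T$ in two places where the residual $\mathscr T^{(k)}$ is meant, as the accompanying analysis makes clear.

**Algorithm 2.1**

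*Initial step:* Given $\mathscr T\in\mathscr S_{m,n}$, set $\mathscr T^{(1)}=\mathscr T$ and $k=1$.

*Iterative step:* Stop if $\mathscr T^{(k)}=0$. Otherwise take any unit vector $u^{(k)}$ that maximizes $|\mathscr T^{(k)}u^m|$ on the unit sphere, put

$$
\lambda_k=\mathscr T^{(k)}(u^{(k)})^m,\qquad \mathscr T^{(k+1)}=\mathscr T^{(k)}-\lambda_k(u^{(k)})^m,
$$

and repeat with $k+1$ in place of $k$.

All residuals are supersymmetric, and if the method stops it has produced a finite decomposition of $\mathscr T$. For the other case we need one identity.

**Lemma 2.1** (polarization)

Let $\mathscr A\in\mathscr S_{m,n}$ and fix indices $i_1,\dots,i_m$, not necessarily distinct. For $s\in\{-1,1\}^m$, put $x_s=s_1e_{i_1}+\dots+s_me_{i_m}$. Then

$$
m!\,\mathscr A_{i_1,\dots,i_m}=\frac1{2^m}\sum_{s\in\{-1,1\}^m}s_1\cdots s_m\,\mathscr A x_s^m .
$$

*Proof*

Expanding the power gives

$$
s_1\cdots s_m\,\mathscr A x_s^m=\sum_{j_1,\dots,j_m=1}^m (s_1\cdots s_m)(s_{j_1}\cdots s_{j_m})\,\mathscr A_{i_{j_1},\dots,i_{j_m}} .
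$$

If some $l\in\{1,\dots,m\}$ is missing from $(j_1,\dots,j_m)$, the corresponding term is odd in $s_l$ and averages to zero. The other $m!$ terms come from the permutations of $(1,\dots,m)$, and by supersymmetry each equals $\mathscr A_{i_1,\dots,i_m}$. □

**Theorem 2.1** (Wang and Qi)

Let $\mathscr T\in\mathscr S_{m,n}$. If Algorithm 2.1 generates an infinite sequence $\{\lambda_k(u^{(k)})^m\}$, then

$$
\mathscr T=\sum_{k=1}^\infty\lambda_k(u^{(k)})^m,\qquad \|\mathscr T\|^2=\sum_{k=1}^\infty\lambda_k^2 .
$$

*Proof*

Each step subtracts the orthogonal projection of $\mathscr T^{(k)}$ onto the unit tensor $(u^{(k)})^m$, so $\|\mathscr T^{(k+1)}\|^2=\|\mathscr T^{(k)}\|^2-\lambda_k^2$. Hence

$$
\mathscr T-\sum_{k=1}^K\lambda_k(u^{(k)})^m=\mathscr T^{(K+1)},\qquad \|\mathscr T\|^2-\sum_{k=1}^K\lambda_k^2=\|\mathscr T^{(K+1)}\|^2 . \tag{1}
$$

In particular $\sum_k\lambda_k^2\leqslant\|\mathscr T\|^2$, so $\lambda_k\to0$. The choice of $u^{(k)}$ gives $|\mathscr T^{(k)}x^m|\leqslant|\lambda_k|\,\|x\|^m$ for every $x$. Since $\|x_s\|\leqslant m$, Lemma 2.1 yields

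$$
\bigl|\mathscr T^{(k)}_{i_1,\dots,i_m}\bigr|\leqslant\frac{m^m}{m!}\,|\lambda_k| \tag{2}
$$

for every entry. Thus $\mathscr T^{(k)}\to0$, and letting $K\to\infty$ in (1) proves both equalities. □

The proof of the theorem is complete. Estimate (2) also gives a rate.

**Corollary 2.1**

At every step performed by Algorithm 2.1 we have $\lambda_k\neq0$ and

$$
\|\mathscr T^{(k+1)}\|^2\leqslant\left(1-\frac{(m!)^2}{m^{2m}n^m}\right)\|\mathscr T^{(k)}\|^2 .
$$

*Proof*

The derivation of (2) is valid whether or not the method later stops. Squaring (2) and summing over the $n^m$ entries gives $0<\|\mathscr T^{(k)}\|^2\leqslant n^m(m^m/m!)^2\lambda_k^2$. Now use $\|\mathscr T^{(k+1)}\|^2=\|\mathscr T^{(k)}\|^2-\lambda_k^2$. □

*Remark 2.1*

Linear convergence was first shown for this method in [4]. With Banach's theorem, the factor in Corollary 2.1 can be replaced by the better factor $1-n^{1-m}$ [5, 7]; see [8] for further bounds.

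## 3. NUMERICAL CONSIDERATIONS

Global maximization on the sphere is expensive. In their experiments, Wang and Qi instead choose a starting point from a coarse grid and improve it by projected gradient steps [3, Section 3]. Theorem 2.1 as stated does not cover such steps. The proof above, however, compares $u^{(k)}$ only with the vectors $x_s$, so it identifies a sufficient grid. Let

$$
G=\left\{\frac{x}{\|x\|}\;:\;x\in\mathbb Z^n,\ 0<|x_1|+\dots+|x_n|\leqslant m\right\}.
$$

Each integer vector occurring here is a sum of $m$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, so $G$ has at most $(2n+1)^m$ elements.

**Proposition 3.1**

Theorem 2.1 and Corollary 2.1 remain true if, in Algorithm 2.1, $u^{(k)}$ is any unit vector satisfying

$$
\bigl|\mathscr T^{(k)}(u^{(k)})^m\bigr|\geqslant\max_{v\in G}\bigl|\mathscr T^{(k)}v^m\bigr| . \tag{3}
$$

*Proof*

Maximality of $u^{(k)}$ was needed only for the inequality $|\mathscr T^{(k)}x_s^m|\leqslant|\lambda_k|\,\|x_s\|^m$. Every $x_s$ is zero or a positive multiple of an element of $G$, so this inequality follows from (3). □

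*Remark 3.1*

Suppose a local method starts from a vector of $G$ attaining the maximum in (3), stays in the unit ball, and never decreases $|\mathscr T^{(k)}v^m|$. The starting value is positive by Lemma 2.1, since $\mathscr T^{(k)}\neq0$. Every iterate is therefore non-zero and satisfies (3) after normalization. The decomposition then converges however early the local method is stopped. We make no claim about the particular grids used in [3], and we report no new experiments.

Inexact greedy steps have been studied before. See Temlyakov [16] for the general theory, and Ergür, Rebollo Bueno and Valettas [17] for a related method for symmetric tensors based on random test vectors.
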